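\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\ph{\varphi}
\def\eps{\varepsilon}
\def\ox{\bar{x}}
\def\F{\mathcal{F}_n(\alpha,L)}
\def\cN{\mathcal{N}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\claim}[2]{\medskip\noindent{\bf Claim~#1:} {\em #2}\medskip}

\title{\bf Worst-Case Complexity of Globalized Newton-Type Methods for Strongly Quasiconvex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

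\noindent{\small{\bf Abstract}. Line-search Newton methods that switch to the gradient when the Hessian fails an eigenvalue test were recently shown by Phat and Tran to converge globally on strongly quasiconvex functions. We study how many iterations they need. Consider the $\mathcal C^2$ functions on $\R^n$ that are strongly quasiconvex with modulus $\alpha$ and have an $L$-Lipschitz gradient. Assume that $L\ge1$, that $\kappa=L/\alpha$ is large, that the eigenvalue threshold is at most $2\alpha$, and that the required relative accuracy is $\eps\le1/\kappa$. We prove that the worst-case iteration count of the extragradient Newton method has exact order $\kappa^{3/2}\log(1/\eps)$ for $n=2$ and $\kappa^2\log(1/\eps)$ for $n\ge4$. For the hybrid gradient--Newton method, the orders are $\kappa^{5/2}\log(1/\eps)$ and $\kappa^3\log(1/\eps)$. For $n=3$, both counts are smaller than for $n\ge4$ by a factor of order between $(\log\kappa)^{1/4}$ and $(\log\kappa)^{12}$. Since gradient descent needs only $O(\kappa\log(1/\eps))$ iterations, the Newton steps can cause a polynomial slowdown already in the plane. The lower bounds come from $\mathcal C^\infty$ examples of Whitney type, whose Hessians have Lipschitz constants bounded by $L$ times a polynomial in $\kappa$ and $1/\eps$.}

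\section{Introduction}

Newton's method needs a safeguard when it is started far from a solution of the problem
\begin{equation}\label{problem}
\text{minimize}\quad\ph(x)\quad\text{subject to }x\in\R^n,
\end{equation}
where $\ph$ is $\mathcal C^2$-smooth and possibly nonconvex. A simple safeguard is used in the {\em hybrid gradient--Newton method} \cite{Beck}, which performs an Armijo search along the Newton direction if the Hessian is sufficiently positive definite, and along the negative gradient otherwise. Phat and Tran \cite{PT} placed this method in a general scheme, in which each search may be preceded by any step that does not increase $\ph$. When that step is a gradient step, one obtains their {\em extragradient Newton method}.

\medskip
The main application in \cite{PT} concerns the {\em strongly quasiconvex} functions of Polyak \cite{Polyak}, which are surveyed in \cite{GLM}. Such a function, with modulus $\alpha>0$, satisfies
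\begin{equation}\label{sqc}
\ph(sx+(1-s)y)\le\max\{\ph(x),\ph(y)\}-\alpha s(1-s)\norm{x-y}^2\quad\text{for all }x,y\in\R^n,\ s\in[0,1].
\end{equation}
The results of \cite[Theorems~3.3 and~5.2]{PT} concern global convergence and asymptotic rates. They do not say how long the methods run before the fast local phase begins.

\medskip
More is known about first-order methods. Suppose that $\nabla\ph$ is $L$-Lipschitz, and put $\kappa:=L/\alpha$. Lara, Marcavillaca and Vuong \cite{LMV} obtained a contraction factor $1-\Omega(\kappa^{-2})$ for gradient descent, and an iteration bound linear in $\kappa$ is proved for a forward-backward-forward method in \cite[Proposition~4.4]{HPE}. For Newton's method with line search on strongly {\em convex} functions, the standard global bound is quadratic in the condition number; see \cite[Section~9.5]{BV} and \cite{SS}. For general nonconvex functions, Cartis, Gould and Toint \cite{CGT} showed that Newton's method can be as slow as steepest descent. We are not aware of earlier lower bounds for the methods of \cite{PT} that exploit the difference between strong convexity and \eqref{sqc}.

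\medskip
Our aim is to find the best iteration bounds in terms of $\alpha$ and $L$ that these methods admit. We count the iterations needed to reduce the optimality gap by a factor $\eps\le1/\kappa$, assuming that $\kappa$ is large, $L\ge1$, and the eigenvalue threshold is at most $2\alpha$. The table gives the order of the worst-case count divided by $\log(1/\eps)$.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$n=2$&$n=3$&$n\ge4$\\
\midrule
extragradient Newton&$\kappa^{3/2}$&between $\kappa^2/(\log\kappa)^{12}$ and $\kappa^2/(\log\kappa)^{1/4}$&$\kappa^2$\\[2pt]
hybrid gradient--Newton&$\kappa^{5/2}$&between $\kappa^3/(\log\kappa)^{12}$ and $\kappa^3/(\log\kappa)^{1/4}$&$\kappa^3$\\
\bottomrule
\end{tabular}
\end{center}
These estimates rest on the following results.
\begin{itemize}
\item We construct smooth functions that force the stated lower bounds, with the Newton direction used at every iteration counted. In the extragradient method even the unit stepsize is accepted throughout. Gradient descent alone needs $O(\kappa\log(1/\eps))$ iterations on the same functions. Thus inserting successful Newton steps between the gradient steps can multiply the iteration count by $\sqrt\kappa$ in $\R^2$ and by $\kappa$ in $\R^4$.
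\item We prove upper bounds that do not depend on the eigenvalue threshold. Those in the second row hold for the whole scheme of \cite{PT}. For $n=2$ and $n=3$ they improve on what the Polyak--\L ojasiewicz inequality gives, whereas that inequality yields the exact order for $n\ge4$.
\item We show that dimension three is critical: a logarithmic gain over higher dimensions really occurs. We do not determine the exact power of the logarithm.
\end{itemize}

Several ideas come from earlier work. The width of convex sets was used to measure the progress of descent curves by Manselli and Pucci \cite{MP}; see also \cite{DDDL}. Our examples adapt Whitney's construction of a function with many critical values \cite{Whitney} to convex sublevel sets. The counting of near-critical values goes back to Yomdin \cite{Yomdin}, and the gain in the critical dimension is analogous to the endpoint Morse--Sard theorem of Bates \cite{Bates}. Steering Newton's method by prescribing derivatives at the iterates is the technique of \cite{CGT,Masc}, and counterexamples built from nested convex sets appear in \cite{BP}.

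\medskip
Section~\ref{sec:scheme} recalls the scheme and estimates its decrease per iteration. Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:whitney} constructs the sublevel sets of our examples, and Section~\ref{sec:lower} derives the lower bounds from them. Section~\ref{sec:conclusion} lists the questions that remain.

\section{General Scheme and Its Sufficient Decrease}\label{sec:scheme}

Throughout, $n\ge2$, and $\F$ is the class of $\mathcal C^2$ functions $\ph\colon\R^n\to\R$ that satisfy \eqref{sqc} and have an $L$-Lipschitz gradient. We use Euclidean and operator norms and write $\Omega(t):=\{x\mid\ph(x)\le t\}$. The following is \cite[Algorithm~1]{PT}.

\begin{Algorithm}[\bf globalized Newton scheme]\label{alg}\rm
Given $x^0\in\R^n$, $\sigma\in(0,1/2)$, $\beta\in(0,1)$ and $\zeta>0$, repeat for $k=0,1,\ldots$:
\begin{enumerate}
\item Select $\hat x^k$ with $\ph(\hat x^k)\le\ph(x^k)$. If $\nabla\ph(\hat x^k)=0$, return $x^{k+1}:=\hat x^k$.
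\item Put $d^k:=-\nabla^2\ph(\hat x^k)^{-1}\nabla\ph(\hat x^k)$ if $\nabla^2\ph(\hat x^k)\succeq\zeta I$, and $d^k:=-\nabla\ph(\hat x^k)$ otherwise.
\item Let $\tau_k$ be the largest $\tau\in\{1,\beta,\beta^2,\ldots\}$ with $\ph(\hat x^k+\tau d^k)\le\ph(\hat x^k)+\sigma\tau\ip{\nabla\ph(\hat x^k),d^k}$.
\item Put $x^{k+1}:=\hat x^k+\tau_kd^k$.
\end{enumerate}
\end{Algorithm}

The hybrid method takes $\hat x^k=x^k$, and the extragradient method takes $\hat x^k=x^k-\lambda\nabla\ph(x^k)$ with $\lambda\in(0,2/L)$. Consider the first index $k$ such that
$$
\ph(x^k)-\inf\ph\le\eps\big(\ph(x^0)-\inf\ph\big).
$$
Its supremum over $\ph\in\F$ and $x^0\in\R^n$ is denoted by $\cN_{\rm H}$ for the hybrid method and by $\cN_{\rm E}$ for the extragradient method. We write $\cN_{\rm G}$ when the supremum is also taken over all selections in Step~1.

The numbers $\sigma$, $\beta$ and $\lambda L$ are fixed. The letters $c,C$ denote positive constants that depend at most on these numbers and may change from line to line. The same applies to the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and the word ``large''. The first lemma collects known facts; see \cite{GLM,LMV,PT}.

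\begin{Lemma}[\bf basic properties]\label{basic}
Every $\ph\in\F$ has a unique minimizer $\ox$, and the following hold for all $x\in\R^n$, with $g:=\nabla\ph(x)$:
\begin{itemize}
\item[\bf(i)] $\ip{g,y-x}\le-\alpha\norm{y-x}^2$ for all $y\in\Omega(\ph(x))$. Equivalently, $\Omega(\ph(x))$ lies in the closed ball with center $x-g/(2\alpha)$ and radius $\norm g/(2\alpha)$.
\item[\bf(ii)] $\frac\alpha2\norm{x-\ox}^2\le\ph(x)-\ph(\ox)\le\frac L2\norm{x-\ox}^2$ and $\norm g^2\ge2L\kappa^{-2}(\ph(x)-\ph(\ox))$.
\item[\bf(iii)] $\ip{\nabla^2\ph(x)w,w}\ge2\alpha\norm w^2$ whenever $\ip{g,w}=0$. In particular, $\kappa\ge2$.
\end{itemize}
\end{Lemma}
\begin{proof}
Differentiating \eqref{sqc} at the endpoint $x$ gives (i). Hence the sublevel sets are compact, and a minimizer exists and is unique. With $y=\ox$, (i) reads $\ip{g,x-\ox}\ge\alpha\norm{x-\ox}^2$. Integration along $[\ox,x]$ gives the first inequality in (ii). The second follows from the Lipschitz continuity of $\nabla\ph$, and the third from the second and $\norm g\ge\alpha\norm{x-\ox}$. Assertion (iii) is \cite[Proposition~5.1]{PT}.
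\end{proof}

Property (iii) controls the angle between the Newton direction and the gradient, however small $\zeta$ is.

\begin{Lemma}[\bf decrease independent of the threshold]\label{decrease}
Let $\ph\in\F$ with $L\ge1$. For every $\zeta>0$, Algorithm~{\rm\ref{alg}} satisfies
$$
\ph(x^{k+1})\le\ph(\hat x^k)-\frac{\sigma\beta}{\kappa L}\norm{\nabla\ph(\hat x^k)}^2.
$$
\end{Lemma}
\begin{proof}
Write $g:=\nabla\ph(\hat x^k)\ne0$, $H:=\nabla^2\ph(\hat x^k)$ and $d:=d^k$. Since $\sigma<1/2$ and $\nabla\ph$ is $L$-Lipschitz, the test in Step~3 holds for all $\tau\le|\ip{g,d}|/(L\norm d^2)$. Therefore
\begin{equation}\label{armijo}
\ph(\hat x^k)-\ph(x^{k+1})\ge\sigma\min\Big\{|\ip{g,d}|,\ \frac{\beta\ip{g,d}^2}{L\norm d^2}\Big\}.
\end{equation}
This settles the case $d=-g$, because $L\ge1$. Suppose that $Hd=-g$ with $H\succ0$. Then $|\ip{g,d}|\ge\norm g^2/L$. Decompose $d=d_1+d_2$ with $d_1$ parallel and $d_2$ orthogonal to $g$. As $\ip{Hd,d_2}=0$, Lemma~\ref{basic}(iii) gives
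$$
L\norm{d_1}^2\ge\ip{Hd_1,d_1}=\ip{Hd,d}+\ip{Hd_2,d_2}\ge2\alpha\norm{d_2}^2.
$$
Thus $\norm d^2\le(1+\kappa/2)\norm{d_1}^2\le\kappa\ip{g,d}^2/\norm g^2$, and the assertion follows from \eqref{armijo}.
\end{proof}

\begin{Remark}[\bf comparison with gradient descent]\label{gd}\rm
Deleting Steps~2--4 from the extragradient method with $\lambda=1/L$ leaves the iteration $x^{k+1}=x^k-\nabla\ph(x^k)/L$. It decreases $\ph$ by at least $\norm{\nabla\ph(x^k)}^2/(2L)$. By Lemma~\ref{basic}, the quantity $E_k:=\norm{x^k-\ox}^2+\frac2L(\ph(x^k)-\ph(\ox))$ satisfies
$$
E_{k+1}\le E_k-\frac2\kappa\norm{x^k-\ox}^2\le\Big(1-\frac1\kappa\Big)E_k.
$$
Hence $\ph(x^k)-\ph(\ox)\le2\kappa(1-1/\kappa)^k(\ph(x^0)-\ph(\ox))$, and $\lceil\kappa\log(2\kappa/\eps)\rceil$ iterations suffice in every dimension.
\end{Remark}

\section{Upper Complexity Bounds under Strong Quasiconvexity}\label{sec:upper}

This section bounds the length of any sequence along which $\ph$ decreases in proportion to the squared norm of the gradient. In the three lemmas below, $\ph\in\F$ is normalized so that
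\begin{equation}\label{normal}
L=1,\qquad\alpha=1/\kappa,\qquad\ox=0,\qquad\ph(0)=0.
\end{equation}
We call points $y_1,\ldots,y_B\ne0$ a {\em chain} if
$$
\ph(y_{i+1})\ge\ph(y_i)+\tfrac17\norm{\nabla\ph(y_i)}^2\quad\text{for all }i<B.
$$
For a chain, put $t_i:=\ph(y_i)$, $G_i:=\norm{\nabla\ph(y_i)}$ and $u_i:=\nabla\ph(y_i)/G_i$. Let $h(u,t):=\max_{x\in\Omega(t)}\ip{u,x}$ be the support function of $\Omega(t)$. Lemma~\ref{basic}(i) says that
\begin{equation}\label{support}
0\le h(u,t_i)-\ip{y_i,u}\le\tfrac12\kappa G_i\big(\norm u-\ip{u,u_i}\big)\quad\text{for all }u\in\R^n.
\end{equation}

\begin{Lemma}[\bf extraction of a chain]\label{extract}
Let $M\ge1$ be an integer, and let $y^0,\ldots,y^N\ne0$ satisfy $\ph(y^{k+1})\le\ph(y^k)-\norm{\nabla\ph(y^k)}^2/M$ for $k<N$. Then there is a chain of $\lfloor N/M\rfloor$ points with values in $[\ph(y^N),\ph(y^0)]$.
\end{Lemma}
\begin{proof}
Consider a block of $M$ consecutive steps, during which the value falls from $t$ to $t'$. It suffices to find $y$ with $t'\le\ph(y)\le t-\norm{\nabla\ph(y)}^2/7$, since the points obtained from successive blocks form a chain when listed in reverse order.

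Among the starting points of these $M$ steps, let $x$ have the gradient $g$ of least norm. Then $t-t'\ge\norm g^2$. If $t-\ph(x)\ge\norm g^2/2$, take $y:=x$. Otherwise $\ph(x)-t'\ge\norm g^2/2$, and we take $y:=x-g/3$. This point satisfies
$$
\ph(x)-\tfrac7{18}\norm g^2\le\ph(y)\le\ph(x)-\tfrac5{18}\norm g^2\quad\text{and}\quad\norm{\nabla\ph(y)}\le\tfrac43\norm g,
$$
which is enough because $\frac5{18}\cdot\frac9{16}\ge\frac17$.
\end{proof}

\begin{Lemma}[\bf chains in the plane]\label{plane}
Let $n=2$, $\Delta>0$ and $\eps\in(0,1)$. A chain with values in $[\eps\Delta,\Delta]$ has at most $C\kappa^{3/2}\log(\kappa/\eps)$ points.
\end{Lemma}
\begin{proof}
Put $w(t):=\int_{S^1}h(u,t)\,du$. Since $\ph(y_i+G_iu_i/8)\le t_i+\frac{17}{128}G_i^2\le t_{i+1}$, we deduce from \eqref{support} that
$$
h(u,t_{i+1})-h(u,t_i)\ge\tfrac18G_i\ip{u,u_i}-\tfrac12\kappa G_i\big(1-\ip{u,u_i}\big)\ge\tfrac1{32}G_i
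$$
for all unit vectors $u$ within angle $\kappa^{-1/2}/4$ of $u_i$. The left side is nonnegative for all other $u$. Integrating \eqref{support} gives $w(t_i)\le\pi\kappa G_i$, and so
$$
w(t_{i+1})\ge w(t_i)+\frac{G_i}{64\sqrt\kappa}\ge\Big(1+\frac1{64\pi\kappa^{3/2}}\Big)w(t_i).
$$
On the other hand, Lemma~\ref{basic}(ii) yields $2\pi\sqrt{2t}\le w(t)\le2\pi\sqrt{2\kappa t}$. Thus $w(\Delta)/w(\eps\Delta)\le\sqrt{\kappa/\eps}$, which gives the bound.
\end{proof}

In $\R^3$ the same argument gives the exponent $2$, as does Lemma~\ref{basic}(ii). To gain a logarithm, we show that a long chain forces gradients of every intermediate size, and that each size takes up a separate part of the width.

\begin{Lemma}[\bf chains in dimension three]\label{three}
Let $n=3$, let $\Delta>0$, and let $\kappa$ be large. A chain with values in $[\Delta/2,\Delta]$ has at most $C\kappa^2/(\log\kappa)^{1/4}$ points.
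\end{Lemma}
\begin{proof}
Replacing $\ph$ by $\ph(\sqrt\Delta\,\cdot)/\Delta$, we may assume that $\Delta=1$. Then $G_i\ge1/\kappa$ by Lemma~\ref{basic}(ii), so the values $t_i$ are at least $1/(7\kappa^2)$ apart. Put $A:=(\log\kappa)^{1/8}$. At most $1+4\kappa^2/A^2$ indices have $G_i>A/\kappa$. Call the other indices {\em flat}, and denote their number by $q\kappa^2$. We must show that $q\lesssim(\log\kappa)^{-1/4}$, and we may suppose that $1/\log\kappa\le q\le4$. If $t^*$ is the largest value at a flat index, Lemma~\ref{basic}(i) gives
\begin{equation}\label{hA}
0\le h(u,t)\le A\quad\text{for }u\in S^2\text{ and }0\le t\le t^*.
\end{equation}

Fix $D\in[A/\kappa,\kappa^{-1/2}]$. A closed interval of length $D^2$ contains at most $8D^2\kappa^2$ of the values $t_i$. Choosing greedily and discarding the last choice, we obtain at least $q/(16D^2)$ flat indices for which the intervals $[t_i,t_i+D^2]$ are disjoint and lie below $t^*$. Put $\delta_i(u):=h(u,t_i+D^2)-h(u,t_i)\ge0$. By \eqref{hA}, these functions have sum at most $A$ on $S^2$. Hence there is a set $\mathcal I_D$ of at least $q/(32D^2)$ chosen indices such that
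\begin{equation}\label{small}
\int_{S^2}\delta_i(u)\,du\le\frac{128\pi AD^2}{q}\quad\text{for all }i\in\mathcal I_D.
\end{equation}

\claim{1}{For $i\in\mathcal I_D$, the set $E_i:=\{u\in S^2\mid D/16\le\delta_i(u)\le D/2\}$ has area at least $cqD/A^3$.}

Define $r>0$ by $r^2:=1024AD/q$. Then $D\le r^2$, and $r\to0$ uniformly as $\kappa\to\infty$. On the plane $u_i^\perp$ consider the convex functions
$$
f_0(w):=h(u_i+w,t_i)-\ip{y_i,u_i+w},\qquad f_1(w):=h(u_i+w,t_i+D^2)-\ip{y_i,u_i+w},
$$
and put $f:=f_1-f_0\ge0$. By \eqref{support}, $0\le f_0(w)\le A\norm w^2/4$. We have $f(w)=\sqrt{1+\norm w^2}\,\delta_i(u)$ for $u=(u_i+w)/\norm{u_i+w}$, and $du=(1+\norm w^2)^{-3/2}dw$. Thus \eqref{small} implies
\begin{equation}\label{intf}
\int_{\norm w\le3r}f(w)\,dw\le2\int_{S^2}\delta_i(u)\,du\le\pi r^2\frac D4.
\end{equation}
Since $G_i\le D$, the point $y_i+Du_i/2$ belongs to $\Omega(t_i+D^2)$, so $f(0)\ge D/2$. By \eqref{intf} and continuity, $f(w^*)=D/4$ for some $w^*$ with $\norm{w^*}\le r$.

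A convex function is bounded above at the center of a disc by its mean over the disc. Using discs of radius $r$ and \eqref{intf}, we obtain
$$
0\le f_0(w)\le f_1(w)\le\tfrac94Ar^2+\tfrac14D\le3Ar^2\quad\text{for }\norm w\le2r.
$$
By convexity, $f_0$ and $f_1$ are $6Ar$-Lipschitz on $\{\norm w\le3r/2\}$. Hence $D/8\le f\le3D/8$ on the disc with center $w^*$ and radius $D/(96Ar)\le r/2$. The radial image of this disc on $S^2$ lies in $E_i$ and has area at least $cD^2/(Ar)^2$, which proves Claim~1.

\medskip
For $u\in S^2$, let $N_D(u)$ be the number of $i\in\mathcal I_D$ with $u\in E_i$, and put $\psi(a):=\min\{\ph(x)\mid\ip{u,x}=a\}$. The function $\psi(a)-a^2/2$ is the infimum over $w\perp u$ of the concave functions $\ph(w+au)-a^2/2$. It is therefore concave, and the right derivative $\psi'$ satisfies
\begin{equation}\label{semi}
\psi'(b)\le\psi'(a)+b-a\quad\text{whenever }a\le b.
\end{equation}

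\claim{2}{The set $\{a\in[0,A]\mid D\le\psi'(a)\le17D\}$ has measure at least $\frac D{16}\lfloor N_D(u)/3\rfloor$.}

A supporting plane of $\Omega(t)$ meets $\Omega(t)$ but not the open set $\{\ph<t\}$, so $\psi(h(u,t))=t$. The intervals $[h(u,t_i),h(u,t_i+D^2)]$ with $u\in E_i$ lie in $[0,A]$ and do not overlap. Each has length at least $D/16$, and the mean slope of $\psi$ on it lies in $[2D,16D]$. Group these intervals into consecutive triples. For a given triple, pick $a$ in the first interval with $\psi'(a)\le16D$ and $b$ in the third with $\psi'(b)\ge2D$. Then $b-a\ge D/16$.

If $\psi'\ge D$ on $[a,a+D/16]$, then $D\le\psi'\le17D$ there by \eqref{semi}. Otherwise, let $s$ be the supremum of the points of $[a,b]$ at which $\psi'<D$. By \eqref{semi}, $\psi'(s')\le D+s'-s$ for all $s'\ge s$. Hence $b\ge s+D$, and $D\le\psi'\le2D$ on $(s,s+D]$. In both cases $[a,b]$ contributes measure at least $D/16$, and Claim~2 follows.

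\medskip
Now let $D$ run through the powers of $1/18$ in $[A/\kappa,\kappa^{-1/2}]$. There are at least $c\log\kappa$ of them, and the corresponding sets in Claim~2 are disjoint. Consequently $\sum_DD(N_D(u)-2)\le48A$ for every $u\in S^2$. Integrating over $S^2$ and using Claim~1, we get
$$
A\gtrsim\sum_DD\cdot\frac q{D^2}\cdot\frac{qD}{A^3}\gtrsim\frac{q^2\log\kappa}{A^3}.
$$
Thus $q\lesssim A^2/\sqrt{\log\kappa}=(\log\kappa)^{-1/4}$.
\end{proof}

To state the complexity bounds, define $\underline\Lambda_n(\kappa)=\overline\Lambda_n(\kappa):=\kappa^{3/2}$ for $n=2$, and $\underline\Lambda_n(\kappa)=\overline\Lambda_n(\kappa):=\kappa^2$ for $n\ge4$. For $n=3$ put
$$
\underline\Lambda_3(\kappa):=\frac{\kappa^2}{(\log\kappa)^{12}},\qquad\overline\Lambda_3(\kappa):=\frac{\kappa^2}{(\log\kappa)^{1/4}}.
$$

\begin{Theorem}[\bf upper complexity bounds]\label{upper}
Let $n\ge2$, $L\ge1$ and $\zeta>0$. If $\kappa$ is large and $0<\eps\le1/\kappa$, then
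$$
\cN_{\rm E}\le C\,\overline\Lambda_n(\kappa)\log(1/\eps)\quad\text{and}\quad\cN_{\rm H}\le\cN_{\rm G}\le C\kappa\,\overline\Lambda_n(\kappa)\log(1/\eps).
$$
\end{Theorem}
\begin{proof}
For the extragradient method put $y^k:=x^k$. The gradient step alone decreases $\ph$ by at least $\lambda(1-\lambda L/2)\norm{\nabla\ph(x^k)}^2$, so
$$
\ph(y^{k+1})\le\ph(y^k)-\frac1{ML}\norm{\nabla\ph(y^k)}^2
$$
with an integer $M\le C$. For the general scheme, Lemma~\ref{decrease} gives the same inequality for $y^k:=\hat x^k$ with $M\le C\kappa$. This inequality is preserved when we translate $\ph$ and divide it by $L$, so we may assume \eqref{normal}.

Put $\Delta:=\ph(x^0)$. If $\ph(x^{N+1})>\eps\Delta$, then Lemma~\ref{extract} provides a chain of $\lfloor N/M\rfloor$ points with values in $[\eps\Delta,\Delta]$. Such a chain has at most $C\,\overline\Lambda_n(\kappa)\log(1/\eps)$ points. For $n=2$ this is Lemma~\ref{plane}. For $n=3$ we apply Lemma~\ref{three} to each dyadic range of values. For $n\ge4$ we use the inequality $t_{i+1}\ge(1+\frac27\kappa^{-2})t_i$, which follows from Lemma~\ref{basic}(ii).
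\end{proof}

\section{Whitney-Type Construction with Convex Sublevel Sets}\label{sec:whitney}

We describe our examples through their sublevel sets, which makes \eqref{sqc} easy to check.

\begin{Lemma}[\bf implicit strongly quasiconvex functions]\label{implicit}
Let $\Psi\in\mathcal C^\infty(\R^n\times\R)$ satisfy $-2V\le\partial_t\Psi\le-c$ and $\nabla_x^2\Psi\succeq\mu I$, where $V,c,\mu>0$. Then the equation $\Psi(x,\ph(x))=0$ defines a $\mathcal C^\infty$ function $\ph$ that is strongly quasiconvex with modulus $\mu/(4V)$.
\end{Lemma}
\begin{proof}
Existence, uniqueness and smoothness follow from $\partial_t\Psi\le-c$. Let $t:=\max\{\ph(x),\ph(y)\}$ and $x_s:=sx+(1-s)y$. Since $\Psi(x,t)\le0$ and $\Psi(y,t)\le0$, we have $\Psi(x_s,t)\le-\frac\mu2s(1-s)\norm{x-y}^2$. Hence $\ph(x_s)\le t$, and it remains to use $\Psi(x_s,t)\ge-2V(t-\ph(x_s))$.
\end{proof}

We shall start from $\Psi(x,t)=\norm x^2-W(z,t)$, where $z$ consists of the first $m$ coordinates of $x$. The derivative $W_t$ measures the speed of the level surface, so the gradient of $\ph$ is small where $W_t$ is large. The next result produces many small cells, at different levels, on which this speed takes its largest value $V$. Its last assertion will allow an Armijo step from each cell to the next.

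\begin{Proposition}[\bf many cells with small gradient]\label{cells}
Let $m\in\{1,2,3\}$. There is an absolute constant $\rho\in(0,1)$ such that, for every large $V$, there exist $W\in\mathcal C^\infty(\R^m\times\R)$ and points $(z_i,t_i)$, $i=1,\ldots,N$, with $N\ge c\,\underline\Lambda_{m+1}(V)$ and the following properties:
\begin{itemize}
\item[\bf(i)] $W(z,t)=t$ whenever $t$ lies outside a fixed compact subset of $(1,4)$.
\item[\bf(ii)] The derivatives of $W$ of orders one to three are bounded by $V^C$, and
$$
c\le W_t\le V,\quad|W_{tt}|\le CW_t^3,\quad\norm{\nabla_zW_t}\le CW_t^2,\quad\norm{\nabla_zW}\le\tfrac18,\quad\norm{\nabla_z^2W}\le\tfrac18.
$$
\item[\bf(iii)] On the $i$th {\em cell} $\{\norm{z-z_i}\le\rho V^{-1/2},\ |t-t_i|\le\rho V^{-2}\}$ we have $W(z,t)=W(z_i,t_i)+V(t-t_i)$, $\norm z\le1/2$, and $t,W(z,t)\in[2,3]$.
\item[\bf(iv)] $t_i-t_{i+1}\ge2\rho V^{-2}+100\norm{z_i-z_{i+1}}^2/V$ for all $i<N$.
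\end{itemize}
\end{Proposition}
\begin{proof}
We build $W$ on nested boxes of generations $j=0,\ldots,J$. A box of generation $j$ is the product of a cube of side $\omega_j$ and an interval of length $T_j$, and it carries a speed $v_j$. With $P:=2^m$, an integer $q$, and margins $\eta_j,\nu_j\in(0,1/4]$, these numbers will satisfy $\omega_0=1/2$, $v_J=V$, and
\begin{equation}\label{rec}
T_{j+1}=\frac{1-\nu_j}{qP}T_j,\qquad\omega_{j+1}\le\frac{1-\eta_j}2\omega_j,\qquad v_j\le v_{j+1}\le(1-\eta_j)Pv_j\qquad(0\le j<J).
\end{equation}

\noindent{\bf Choice of the parameters.} For $m=1,2$ we take $\omega_{j+1}$ and $v_{j+1}$ equal to their upper bounds in \eqref{rec}. For $m=3$ we take $\omega_{j+1}=\frac{\sqrt3}4\omega_j$ and $v_{j+1}=6v_j$. The remaining parameters are defined in the first five rows of the table, where $\gamma>0$ is a small constant, $\eta:=1/\log V$, and $s:=J-j$.
\begin{center}
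\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\toprule
&$m=1$&$m=2$&$m=3$\\
\midrule
$q$&$3$&$4$&$4$\\
$J$&$\lfloor\log_4V\rfloor$&$\lfloor\log_4(\eta^6V)\rfloor$&$\lfloor\log_6V\rfloor$\\
$\eta_j$&$(s+1)^{-2}$&$\eta$&$1/8$\\
$\nu_j$&$(s+1)^{-2}$&$\eta$&$(2+\min\{j,s\})^{-2}$\\
$T_0$&$\gamma6^JV^{-2}$&$\gamma\eta^8$&$\gamma$\\
\midrule
$v_j\asymp$&$2^{-s}V$&$4^j\eta^{-6}$&$6^j$\\
$\omega_j^2\asymp$&$4^sV^{-1}$&$4^{-j}$&$(3/16)^j$\\
$T_j\asymp$&$\gamma6^sV^{-2}$&$\gamma\eta^816^{-j}$&$\gamma32^{-j}$\\
\midrule
$X_j:=v_jT_j/(\eta_j\omega_j)^2\asymp$&$\gamma(3/4)^ss^4$&$\gamma$&$\gamma$\\
$Y_j:=\eta_j^3\nu_jv_j^2T_j\asymp$&$\gamma(3/2)^ss^{-8}$&$\gamma$&$\gamma\nu_j(9/8)^j$\\
$Z_j:=\nu_jT_jV/\omega_j^2\asymp$&$\gamma(3/2)^ss^{-2}$&$\gamma\eta^34^s$&$\gamma\nu_j6^s$\\
\bottomrule
\end{tabular}
\end{center}
In each case $\sum_{j<J}\nu_j\le C$, so $\prod_{j<J}(1-\nu_j)\asymp1$. This gives the last six rows for $j<J$, with constants independent of $\gamma$. In particular, $X_j\lesssim\gamma$ and $Y_j\gtrsim\gamma$. We fix $\gamma$ so small that the bounds of the form $CX_j$ below are at most $1/8$. From now on $Y_j\gtrsim1$, and the identity $Y_j=\eta_j^5\nu_jv_j\omega_j^2X_j$ shows that
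\begin{equation}\label{conseq}
\eta_jv_j\ge\eta_j^3v_j\omega_j\gtrsim1,\qquad\omega_j^2\gtrsim V^{-1},\qquad\nu_jT_j\gtrsim V^{-2}\qquad(0\le j<J).
\end{equation}

\noindent{\bf Generation zero.} Fix a smooth nondecreasing function $F_*$ that equals the identity outside a compact subset of $(1,4)$ and equals $5/2$ on $[2,3]$. Noting that $v_0\ge1$, put
$$
F(a):=a/v_0+(1-1/v_0)F_*(a),\qquad W^0(z,t):=F^{-1}(t).
$$
Then $c\le W^0_t\le v_0$ and $W^0_{tt}/(W^0_t)^3=-F''$, so $W^0$ satisfies (i) and (ii). It has slope $v_0$ on the interval $I_*:=F([2,3])\subset[2,3]$, whose length is $1/v_0$. Place $\lfloor1/(2v_0T_0)\rfloor$ intervals of length $T_0$ in $I_*$, with gaps of length $T_0$ between them. Their products with the cube of side $\omega_0$ centered at the origin are the boxes of generation zero. Since $v_0T_0\le X_0\le1/8$, their number is of order $1/(v_0T_0)$.

\medskip\noindent{\bf Refinement.} Suppose that $W^j(z,t)-v_jt$ is constant on each box $Q\times I$ of generation $j<J$. Divide $Q$ into congruent cubes $Q_1,\ldots,Q_P$. Divide $I$ into $qP$ equal intervals, and label them cyclically by $1,\ldots,P$. All cutoffs below are smooth and take values in $[0,1]$.

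Let $\chi_l$ be a cutoff supported in the interior of $Q_l$ and equal to one on the concentric cube of side $\omega_{j+1}$. Inside each of the $qP$ intervals, place a translate of one cutoff that equals one on the concentric interval of length $T_{j+1}$. Let $\psi_l$ be the sum of the translates with label $l$. We can arrange that the $k$th derivatives of $\chi_l$ and $\psi_l$, $k\le3$, are bounded by $C(\eta_j\omega_j)^{-k}$ and $C(\nu_jT_j)^{-k}$, respectively. On $Q\times I$ define
$$
W^{j+1}:=W^j+\sum_{l=1}^P\chi_l(z)a_l(t),\qquad a_l(t):=b\int_{-\infty}^t\Big(P\psi_l-\sum_{l'=1}^P\psi_{l'}\Big),\qquad b:=\frac{v_{j+1}-v_j}{P-1},
$$
and put $W^{j+1}:=W^j$ outside the boxes of generation $j$. The functions $\psi_l$ have equal integrals, so the added term is compactly supported in the interior of $Q\times I$. The products of a concentric cube and a concentric interval with the same label are the $qP$ {\em children} of the box. On a child with label $l$ we have $\chi_l=\psi_l=1$, so $W^{j+1}-v_{j+1}t$ is constant there. The children form generation $j+1$.

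By \eqref{rec}, $0\le b\le(1-\eta_j)v_j$. Moreover, $-b\le a_l'\le(P-1)b$ and $|a_l|\le v_jT_j$. Hence on $Q\times I$ we have
\begin{gather*}
\eta_jv_j\le W_t^{j+1}\le v_{j+1},\qquad\norm{\nabla_zW^{j+1}}+\norm{\nabla_z^2W^{j+1}}\le CX_j,\\
|W_{tt}^{j+1}|\lesssim\frac{v_j}{\nu_jT_j}=\frac{(\eta_jv_j)^3}{Y_j},\qquad\norm{\nabla_zW_t^{j+1}}\lesssim\frac{v_j}{\eta_j\omega_j}=\frac{(\eta_jv_j)^2}{\eta_j^3v_j\omega_j}.
\end{gather*}
Put $W:=W^J$. Near a point in no box, $W=W^0$. Near any other point, $W=W^{j+1}$, where $j\le J-1$ is the last generation before $J$ that has a box containing the point. The preceding estimates and \eqref{conseq} therefore give (i) and (ii). Here the bound $V^C$ holds because $\eta_j\omega_j\gtrsim V^{-1}$ and $\nu_jT_j\gtrsim V^{-2}$. Furthermore, $W(z,\cdot)$ is increasing and agrees with $W^0$ at the endpoints of $I_*$, so it maps $I_*$ onto $[2,3]$.

\medskip\noindent{\bf Selection of the cells.} Let $K\ge0$ be the least integer such that $Z_j\ge10^4$ for all $j<J-K$. The table shows that $K\le C$ for $m=1,3$, and that $4^K\lesssim\eta^{-3}$ for $m=2$. In particular, $K<J$. In each box of generation $J-K$, select one descendant of generation $J$. By \eqref{conseq} with $j=J-1$, we have $\omega_J\gtrsim V^{-1/2}$ and $T_J\gtrsim V^{-2}$. If $\rho$ is small, each selected box thus contains at least $T_JV^2$ nonoverlapping cells, all with $z_i$ at the center of its cube. Number all these cells by decreasing $t_i$. Assertion (iii) is then clear. Since $T_J\asymp T_0(qP)^{-J}$, we have
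$$
N\gtrsim\frac{(qP)^{J-K}}{v_0T_0}\,T_JV^2\asymp\frac{V^2}{v_0(qP)^K}.
$$
The right side is at least of order $V^{3/2}$, $\eta^{12}V^2$ and $V^2$ for $m=1,2,3$, respectively.

For consecutive cells in the same selected box, (iv) holds because $z_i=z_{i+1}$. Otherwise, let $j<J-K$ be the generation of their last common ancestor, with $j:=0$ if there is none. Their $t$-intervals are separated by a gap of at least $\nu_jT_j/32$, whereas $\norm{z_i-z_{i+1}}^2\le3\omega_j^2$. Thus (iv) follows from $Z_j\ge10^4$.
\end{proof}

\section{Lower Complexity Bounds for the Newton-Type Methods}\label{sec:lower}

We now make the methods visit all the cells. The extragradient method will spend one iteration in each cell. For the hybrid method we add a shallow crease to each cell, across which the iterates zigzag about $V$ times.

\begin{Theorem}[\bf slow convergence with Newton directions]\label{lower}
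Let $n\ge2$, let $\kappa=L/\alpha$ be large, and let $0<\zeta\le2\alpha$ and $0<\eps\le1/4$. Then
$$
\cN_{\rm E}\ge c\,\underline\Lambda_n(\kappa)\log(1/\eps)\quad\text{and}\quad\cN_{\rm H}\ge c\kappa\,\underline\Lambda_n(\kappa)\log(1/\eps).
$$
Each bound is realized by a $\mathcal C^\infty$ function $\ph\in\F$ and a point $x^0$ with $1\le\norm{x^0-\ox}\le2$, such that $\nabla^2\ph$ is Lipschitz continuous with modulus at most $L\kappa^C\eps^{-1/2}$. All iterations counted in these bounds use the Newton direction, and those of the extragradient method have $\tau_k=1$.
\end{Theorem}
\begin{proof}
Let $m:=\min\{n-1,3\}$, and take $W$ and the cells from Proposition~\ref{cells}. The large parameter $V\asymp\kappa$ will be specified at the end. Put $\ell:=V^{-3/2}$, and let
$$
\theta:=0\ \text{ for the extragradient method},\qquad\theta:=\gamma V^{-1/2}\ \text{ for the hybrid method},
$$
where $\gamma\in(0,\rho/50)$ is a new small absolute constant. By mollifying $|\cdot|$, choose a smooth convex function $S$ with $S(\xi)=|\xi|$ for $|\xi|\ge\ell/2$, $S''\le C/\ell$ and $|S'''|\le C/\ell^2$. Fix a cutoff $\chi$ on $\R^m\times\R$ that is supported in $\{\norm z<\rho,|t|<\rho\}$ and equals one on $\{\norm z\le\rho/2,|t|\le\rho/2\}$. Let $z$ denote the first $m$ coordinates of $x\in\R^n$, and let $\xi_i$ be the first coordinate of $z-z_i$. Define
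$$
\Gamma_i(z,t):=\theta S(\xi_i)\,\chi\big(V^{1/2}(z-z_i),V^2(t-t_i)\big),\qquad U:=W-\sum_{i=1}^N\Gamma_i,\qquad\Psi_0(x,t):=\norm x^2-U(z,t).
$$

\claim{1}{We have $-2V\le\partial_t\Psi_0\le-c$ and $\nabla_x^2\Psi_0\succeq\frac74I$. The function $\ph_0$ given by $\Psi_0(x,\ph_0(x))=0$ is quasiconvex and equals $\norm x^2$ outside a compact subset of $\{1<\norm x<2\}$. Moreover, $\norm{\nabla^2\ph_0}\le C$ and $\norm{\nabla^3\ph_0}\le V^C$.}

On the $i$th cell, $0\le S(\xi_i)\le V^{-1/2}$ and $|S'|\le1$. Together with $S''\ge0$, this gives
\begin{gather*}
\norm{\nabla_z\Gamma_i}\le C\theta,\qquad-C\gamma I\preceq\nabla_z^2\Gamma_i\preceq CVI,\\
|\partial_t\Gamma_i|\le C\gamma V,\qquad|\partial_t^2\Gamma_i|\le CV^3,\qquad\norm{\nabla_z\partial_t\Gamma_i}\le CV^{3/2}.
\end{gather*}
For small $\gamma$ we thus have $V/2\le U_t\le2V$ on the cells, and everywhere
$$
\nabla_z^2U\preceq\tfrac14I,\quad\norm{\nabla_zU}\le1,\quad\norm{\nabla_z^2U}\le CU_t,\quad\norm{\nabla_zU_t}\le CU_t^2,\quad|U_{tt}|\le CU_t^3.
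$$
The first two sentences of the claim now follow from Lemma~\ref{implicit} and Proposition~\ref{cells}. Regard $z$-derivatives as $x$-derivatives by appending zeros. Differentiating $\norm x^2=U(z,\ph_0(x))$ gives, with $g:=\nabla\ph_0(x)$,
$$
U_tg=2x-\nabla_zU,\qquad U_t\nabla^2\ph_0=2I-\nabla_z^2U-(\nabla_zU_t)g^\top-g(\nabla_zU_t)^\top-U_{tt}gg^\top.
$$
For $\norm x\le2$ we obtain $\norm g\le5/U_t$, and hence $\norm{\nabla^2\ph_0}\le C$. One more differentiation gives the last bound of Claim~1.

\medskip
On the part of the $i$th cell where $\norm{z-z_i}<\rho V^{-1/2}/2$ and $|t-t_i|<\rho V^{-2}/2$, we have
\begin{equation}\label{core}
\Psi_0(x,t)=V\big(f_i(x)-t\big),\quad\text{where}\quad f_i(x):=t_i+\frac{\norm x^2+\theta S(\xi_i)-W(z_i,t_i)}V.
\end{equation}
Thus $\ph_0(x)=f_i(x)$ whenever $(z,f_i(x))$ lies in this part. For $\norm{z-z_i}\le1/V$ and $|t-t_i|\le\rho V^{-2}/4$, there is a unique point $x=(z,y,0,\ldots,0)$ with $y>0$ and $f_i(x)=t$. We denote it by $x_i(z,t)$ and call it a {\em station} of cell $i$. Every station satisfies
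\begin{equation}\label{station}
\norm x^2=W(z,t)-\theta S(\xi_i),\quad0\le\theta S(\xi_i)\le\theta/V,\quad\norm x^2\le3,\quad y^2\ge\tfrac32,\quad V\norm{\nabla\ph_0(x)}\le4.
\end{equation}
Call $(x,d)$ a {\em move} if $x$ is a station,
\begin{equation}\label{move}
-V\ip{\nabla\ph_0(x),d}\ge\frac12\norm d^2+\frac{c_0}V\quad\text{with }c_0:=\frac{\beta\gamma^2}5,
\end{equation}
and every test made by the Armijo search for $\ph_0$ from $x$ along $d$ is passed or failed by a margin of at least $V^{-4}$. The move {\em leads to} the point returned by this search.

\claim{2}{Let $x$ be a station of cell $i$. Let $x'$ be either a station of cell $i+1$ or a point with $\norm{x'}^2\le3/4$. Then $(x,x'-x)$ is a move, and it leads to $x'$ with the unit stepsize.}

Put $d:=x'-x$, $g:=\nabla\ph_0(x)$, $t:=\ph_0(x)$, $t':=\ph_0(x')$ and $D:=V(t-t')$. By Claim~1 and \eqref{core},
$$
\Psi_0(x',t)\ge V\ip{g,d}+\tfrac78\norm d^2.
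$$
If $x'$ is a station, then $t\ge t'+\rho V^{-2}/4$, so \eqref{core} and monotonicity in $t$ give $\Psi_0(x',t)\le-\rho/(4V)$. If $\norm{x'}^2\le3/4$, then $\Psi_0(x',t)\le\Psi_0(x',1)\le-1/4$. In both cases \eqref{move} follows.

We next show that
\begin{equation}\label{twoD}
D\ge\rho/V\quad\text{and}\quad-V\ip{g,d}\le2D.
\end{equation}
The unit stepsize then passes the test by a margin of at least $(1-2\sigma)\rho V^{-2}$, as required. If $\norm{x'}^2\le3/4$, then $D\ge V$ and $-V\ip{g,d}\le12$, so \eqref{twoD} holds.

Suppose that $x'=(z',y',0,\ldots,0)$ is a station, and put $s:=\norm{z-z'}$. Proposition~\ref{cells}(iv) gives $D\ge\rho/V+100\norm{z_i-z_{i+1}}^2$. For large $V$, each of $s^2$, $\theta^2$ and $\theta/V$ is therefore at most $D/50$. Since $W_t\le V$, $\nabla_zW(z',t')=0$ and $\norm{\nabla_z^2W}\le1/8$, we have $|W(z,t)-W(z',t')|\le D+s^2/16$. By \eqref{station}, the number $u:=\norm x^2-\norm{x'}^2$ satisfies $|u|\le1.1\min\{D,1\}$. Furthermore, $|y-y'|(y+y')\le|u|+s$ and $(y+y')^2\ge6$, so
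$$
\norm d^2=s^2+(y-y')^2\le s^2+\tfrac13(u^2+s^2)\le\tfrac12D.
$$
Finally, $-V\ip{g,d}\le-2\ip{x,d}+\theta s=u+\norm d^2+\theta s\le2D$. This proves \eqref{twoD} and Claim~2.

\medskip
Since $2\sigma<1$, we can fix $\mu\in(0,1)$ such that $b:=1+\sigma-(1-\sigma)\mu$ lies in $(\beta,1)$. For the hybrid method put $B:=2\theta\ell=2\gamma V^{-2}$. With $e_1$ the first coordinate vector, consider the stations
$$
x_{i,l}:=x_i\big(z_i+(-1)^l\ell e_1,\ t_i-l\mu B/V\big),\qquad l=0,\ldots,\lfloor V\rfloor.
$$

\claim{3}{For the hybrid method and each $l<\lfloor V\rfloor$, there is a move from $x_{i,l}$ that leads to $x_{i,l+1}$.}

Put $x:=x_{i,l}$, $p:=x_{i,l+1}-x$ and $\psi(s):=\ph_0(x+sp)-\ph_0(x)$. We have $\norm{x+p}^2-\norm x^2=-\mu B$. The $z$-part of $p$ has length $2\ell$, and its $y$-part has length at most $(B+2\ell)/\sqrt6\le\ell$. Thus $\norm p^2\le5V^{-3}$. Let $s_0:=2/(1-\mu)$. For large $V$, formula \eqref{core} applies at $x+sp$ for all $s\in[0,s_0]$, and it yields
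$$
V\psi'(0)=-(1+\mu)B-\norm p^2,\qquad V\psi(s)=B\big((1-\mu)s-1\big)+\norm p^2(s^2-s)\quad(1\le s\le s_0).
$$
Consequently,
$$
V\big(\psi(s)-\sigma s\psi'(0)\big)=B(bs-1)+\norm p^2s(s-1+\sigma)\qquad(1\le s\le s_0).
$$
The right side is at most $-(1-b)B/2$ at $s=1$, and at least $(b/\beta-1)B$ when $1/\beta\le s\le s_0$. For $s>s_0$, quasiconvexity and $\psi(s_0)\ge B/V>\psi(0)$ imply $\psi(s)\ge B/V$. Hence the step $p$ passes the Armijo test, and every step $sp$ with $s\ge1/\beta$ fails it. All margins are at least $cV^{-3}$.

Choose an integer $j\ge0$ such that $\beta^{-j}=aV$ with $\beta\gamma/5<a\le\gamma/5$, and put $d:=\beta^{-j}p$. The search along $d$ returns $\tau=\beta^j$ and so leads to $x+p$. Moreover,
$$
-V\ip{\nabla\ph_0(x),d}-\tfrac12\norm d^2\ge\frac{2a\gamma-\frac52a^2}V\ge\frac{a\gamma}V\ge\frac{c_0}V,
$$
which proves Claim~3.

\medskip
We can now prescribe one {\em round} of each method.
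\begin{itemize}
\item The hybrid round starts at $x^0:=x_{1,0}$. It passes through all the points $x_{i,l}$ in lexicographic order and ends at $x^0/2$. By Claims~2 and~3, it consists of $N':=N(\lfloor V\rfloor+1)$ moves.
\item The extragradient round, with a fixed gradient stepsize $\lambda'\in(0,\rho/48)$, starts at $x^0:=x_1(z_1,t_1)$. A gradient step from $x_i(z_i,t_i)$ multiplies this point by $1-2\lambda'/V$. It changes $z$ by at most $1/V$ and lowers $f_i$ by an amount between $4\lambda'V^{-2}$ and $12\lambda'V^{-2}$, so it ends at another station of cell $i$. From there Claim~2 provides a move to $x_{i+1}(z_{i+1},t_{i+1})$, or to $x^0/2$ if $i=N$. This round has $N':=N$ moves.
\end{itemize}
At every station used we have $\nabla^2\ph_0=(2/V)I$, because $\theta=0$ or $|\xi_i|=\ell$. The values of $\ph_0$ at these stations are at least $V^{-4}$ apart. Since $\norm{\nabla\ph_0}\le C$ on $\{\norm x\le2\}$, the closed balls of radius $\delta:=V^{-5}$ about them are disjoint.

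\claim{4}{There is a smooth function $\Pi$, supported in the $\delta$-balls about the starting points of the moves, with the following properties. The function $\Psi_1(x,t):=\Psi_0(x,t)+\Pi(x)$ satisfies $\nabla_x^2\Psi_1\succeq I/8$ and implicitly defines $\ph_1=\ph_0+\Pi/V$. For every move $(x,d)$ of the round,
$$
\nabla^2\ph_1(x)\succeq I/(2V)\quad\text{and}\quad\nabla^2\ph_1(x)d=-\nabla\ph_1(x).
$$
The gradient steps and Armijo tests of the round have the same outcomes for $\ph_1$ as for $\ph_0$. Finally, $\norm{\nabla^3\ph_1}\le V^C$ and $\norm{\nabla^2\ph_1}\le L_0$, where $L_0$ depends only on $\beta$.}

For a move $(x,d)$ put $r:=-V\nabla\ph_0(x)-d/2$. By \eqref{station} and \eqref{move}, we have $\norm d\le8$, $\norm r\le8$ and $\ip{r,d}\ge c_0/V$. Hence $K:=\norm r^2/\ip{r,d}$ lies in $(0,64V/c_0]$. Put $e:=r/\norm r$.

Fix a radial cutoff $\vartheta$ that is supported in the unit ball, equals one near the origin, and satisfies $\nabla^2(\vartheta(w)\norm w^2)\preceq(2+\frac1{12})I$. Any cutoff that varies slowly enough as a function of $\log\norm w$ has this property. For a small absolute constant $a>0$, let
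$$
\phi(s):=\frac{a^2}K\Big(\sqrt{1+K^2s^2/a^2}-1\Big),\qquad\pi(w):=\vartheta(w)\Big(\phi(\ip{e,w})-\frac34\norm w^2\Big).
$$
Here $\phi(0)=\phi'(0)=0$, $\phi''(0)=K$, $|\phi'|\le a$, $0\le\phi''\le K$ and $|\phi'''|\le CK^2/a$. If $a$ is small enough, then
$$
-\tfrac{13}8I\preceq\nabla^2\pi\preceq(K+C)I,\qquad\pi(0)=0,\qquad\nabla\pi(0)=0,\qquad\nabla^2\pi(0)=Kee^\top-\tfrac32I.
$$
Let $\Pi$ be the sum of the functions $\delta^2\pi((\cdot-x)/\delta)$ over all the moves. Their supports are disjoint, so $\nabla_x^2\Psi_1\succeq(\frac74-\frac{13}8)I=I/8$. As $|\Pi|\le C\delta^2$, formula \eqref{core} shows that $\ph_1=\ph_0+\Pi/V$, and the bounds on the derivatives follow. The gradients at the stations used are unchanged, and all values change by less than $V^{-4}/2$. The outcomes of the gradient steps and of the tests are therefore unchanged. Lastly,
$$
\nabla^2\ph_1(x)=\frac1V\Big(\frac12I+\frac{rr^\top}{\ip{r,d}}\Big),\qquad\nabla^2\ph_1(x)d=\frac{d/2+r}V=-\nabla\ph_1(x),
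$$
which proves Claim~4.

\medskip
It remains to repeat the round at $R:=\lfloor\log_4(1/\eps)\rfloor$ scales. Define
$$
\Psi_2(x,t):=\norm x^2-t+\sum_{l=0}^{R-1}\Big(t-4^{-l}U(2^lz,4^lt)\Big)+\sum_{l=0}^{R-1}4^{-l}\Pi(2^lx).
$$
The terms of the first sum have disjoint supports in $t$, and those of the second have disjoint supports in $x$. Hence $\nabla_x^2\Psi_2\succeq I/8$ and $-2V\le\partial_t\Psi_2\le-c$. By Lemma~\ref{implicit}, the associated function $\ph_2$ is smooth and strongly quasiconvex with modulus $1/(32V)$. Substitution shows that
$$
\ph_2(x)=4^{-l}\ph_1(2^lx)\quad\text{if }2^{-l}\le\norm x\le2^{1-l}\text{ with }0\le l<R,
$$
and that $\ph_2(x)=\norm x^2$ elsewhere. In particular, $\norm{\nabla^2\ph_2}\le L_0$ and $\norm{\nabla^3\ph_2}\le2^RV^C\le\eps^{-1/2}V^C$.

Enlarge $L_0$ so that $L_0\ge96/\rho$, and set
$$
V:=\frac\kappa{32L_0},\qquad\lambda':=\frac{\lambda L}{L_0}<\frac\rho{48},\qquad\ph:=\frac L{L_0}\ph_2.
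$$
Then $\ph\in\F$, $\ox=0$ and $\lambda\nabla\ph=\lambda'\nabla\ph_2$. At the starting point of each move, $\nabla^2\ph\succeq16\alpha I\succeq\zeta I$, so the algorithm selects the Newton direction. Multiplying the objective by a positive constant changes neither this direction nor the Armijo test.

All trial points of the round lie in $\{1<\norm x<2\}$, where $\ph_2=\ph_1$, except for the final point $x^0/2$. Indeed, the directions in Claim~3 have length $O(V^{-1/2})$. The final step is still accepted, because the acceptance argument in Claim~2 used only that the final value is at most $3/4$, and $\ph_2(x^0/2)\le3/4$. Thus the method started at $x^0$ performs the round and reaches $x^0/2$ after $N'$ iterations.

By scaling, it performs $R$ rounds in succession. For $k<RN'$ we have $\ph_2(x^k)\ge2\cdot4^{1-R}$, whereas $\ph_2(x^0)\le3$. Hence $\ph(x^k)>\eps\ph(x^0)$ for all $k<RN'$. Since $N\gtrsim\underline\Lambda_n(\kappa)$ and $R\gtrsim\log(1/\eps)$, both lower bounds follow.
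\end{proof}

Theorems~\ref{upper} and~\ref{lower} together give the table in the introduction.

\begin{Corollary}[\bf worst-case complexity]\label{main}
Let $L\ge1$, let $\kappa$ be large, and let $0<\zeta\le2\alpha$ and $0<\eps\le1/\kappa$.
\begin{itemize}
\item[\bf(i)] If $n=2$, then $\cN_{\rm E}\asymp\kappa^{3/2}\log(1/\eps)$ and $\cN_{\rm H}\asymp\cN_{\rm G}\asymp\kappa^{5/2}\log(1/\eps)$.
\item[\bf(ii)] If $n=3$, then each of $\cN_{\rm E}$, $\cN_{\rm H}/\kappa$ and $\cN_{\rm G}/\kappa$ lies between $c\kappa^2(\log\kappa)^{-12}\log(1/\eps)$ and $C\kappa^2(\log\kappa)^{-1/4}\log(1/\eps)$.
\item[\bf(iii)] If $n\ge4$, then $\cN_{\rm E}\asymp\kappa^2\log(1/\eps)$ and $\cN_{\rm H}\asymp\cN_{\rm G}\asymp\kappa^3\log(1/\eps)$.
\end{itemize}
\end{Corollary}

\begin{Remark}[\bf on the assumptions in Corollary~\ref{main}]\rm
The condition $L\ge1$ is needed only in the upper bounds, because the search along the negative gradient starts from $\tau=1$. The range $\zeta\le2\alpha$ contains all thresholds for which the superlinear convergence in \cite[Theorem~5.2(ii)]{PT} can come from Newton steps on the whole class. If $\zeta>2\alpha$, no Newton step is ever taken for $\ph(x)=\alpha\norm x^2$. Our examples depend on $\eps$ and are quadratic near $\ox$, so they are consistent with superlinear convergence and show how late it can begin.
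\end{Remark}

\section{Concluding Remarks and Open Questions}\label{sec:conclusion}

Under the assumptions of Corollary~\ref{main}, we have found the worst-case complexity of both methods up to constants for $n=2$ and $n\ge4$, and up to logarithmic factors for $n=3$. Any version of the convergence theorems of \cite{PT} with iteration bounds in terms of $\alpha$ and $L$ alone is therefore weaker, by a power of $\kappa$, than the guarantee for gradient descent. The reason is that a strongly quasiconvex function can have points of very small gradient at many different levels, and Newton steps can pass from one such point to the next while satisfying the Armijo condition.

\medskip
Three questions remain open. The first is the exact logarithmic factor in dimension three. The second is the exact complexity when a Lipschitz constant of the Hessian is included among the parameters; in our examples this constant is polynomially bounded, but we have not optimized its degree. The third is the exact complexity for thresholds $\zeta$ much larger than $\alpha$, where Theorem~\ref{upper} still applies but we have not proved matching lower bounds.

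\end{document}
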